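# A sharp two-sided oscillation bound for the generalization performance of extreme learning machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extreme Learning Machine (ELM) draws its hidden nodes at random, so its generalization performance changes from one draw to the next. Wang, Wang and Ji bounded the gap between expected and empirical risk from above by a Rademacher term that stabilizes as the number $L$ of hidden nodes grows. This paper bounds the oscillation of the gap itself, under the same assumptions. With $l$ training samples, the largest gap over the norm-bounded ELMs differs from that of the infinite network by $O(\sqrt{\ln L/(lL)})$, in both directions. Consequently, every uniform bound for the infinite network transfers to ELM at this additive cost. Explicit examples show that the rate, including the logarithm, is optimal whenever $L$ is at most polynomial in $l$.

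**Keywords:** Extreme learning machine; Oscillation bound; Generalization performance; Random features; Infinite hidden nodes

## 1. Introduction

Extreme Learning Machine [1] trains a network with one hidden layer by sampling the hidden nodes and fitting only the output weights. Training is then a least-squares problem, but its outcome depends on the sampled nodes. Huang et al. [2] asked how large the resulting oscillation of the generalization performance is, and why the performance depends so little on the number $L$ of nodes.

Wang, Wang and Ji [3] answered with a risk bound that holds uniformly over output weights of bounded norm. Their theorem shows that an upper estimate of the generalization gap is stable in $L$. It still allows the true gap to move by order $l^{-1/2}$, which is the whole size of the estimate, however large $L$ is.

We replace the estimate by the exact uniform gap of the infinite network. We prove that the uniform gap of ELM stays within $O(\sqrt{\ln L/(lL)})$ of it (Theorem 2), and we give matching examples (Theorem 3). To our knowledge, no earlier distribution-free comparison of these two gaps has an error in which $l^{-1/2}$ and $L^{-1/2}$ multiply.

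Section 2 recalls ELM and the earlier results. Section 3 proves the bound and draws its consequences. Section 4 contains the examples, and Section 5 concludes.

## 2. Extreme learning machine

Let $G(x,\theta)\in[-1,1]$ be a measurable activation function with input $x\in\mathbf R^n$ and node parameter $\theta\in\mathbf R^{n+1}$. The nodes $\Theta_1,\Theta_2,\dots$ are i.i.d. with law $\mu_\Theta$. The data $(X_i,Y_i)$, $1\le i\le l$, are i.i.d., independent of the nodes, and satisfy $|Y_i|\le D$. Fix $C>0$ and put $Q=C+D$. The function classes of ELM and of the infinite network are

$$F_L=\Big\{\frac1L\sum_{j=1}^L\beta_jG(\cdot,\Theta_j):\ \frac1L\sum_{j=1}^L\beta_j^2\le C^2\Big\},$$

$$F_\infty=\Big\{\int\beta(\theta)G(\cdot,\theta)\,d\mu_\Theta:\ \int\beta^2d\mu_\Theta\le C^2\Big\}.$$

The latter is the ball of radius $C$ in the reproducing kernel Hilbert space of $\kappa(x,x')=\mathbb E[G(x,\Theta)G(x',\Theta)]$. The expected and empirical risks are

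$$R(f)=\mathbb E(f(X)-Y)^2,\qquad \hat R(f)=\frac1l\sum_{i=1}^l(f(X_i)-Y_i)^2 .$$

Theorem 2 of [3] states that, with probability at least $1-\delta-\delta^\star$, every $f\in F_L$ satisfies

$$R(f)\le\hat R(f)+\frac{8Q}{\sqrt l}\Bigg(D+C\sqrt{\hat\kappa+\sqrt{\frac2L\ln\frac l{\delta^\star}}}\Bigg)+3Q^2\sqrt{\frac{\ln(2/\delta)}{2l}},\tag{1}$$

where $\hat\kappa=l^{-1}\sum_i\kappa(X_i,X_i)$.

The same model is studied under the name of random features [4]. Bach [5] quantified how well finite networks approximate the kernel ball, with an error that does not improve with $l$. Rudi and Rosasco [6], Lanthaler and Nelsen [7] and C. Wang [8] obtained optimal excess-risk rates for ridge regression under assumptions on the target. For the uniform gap, [7, Proposition 4.7] gives an upper bound of order $l^{-1/2}$. The closest work is that of Yang, Bai and Mei [9]. They computed the limit of the uniform gap for spherical inputs and a linear target, when $l$, $L$ and $n$ grow proportionally and some technical assumptions hold.

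Our starting point is that the uniform gap is the maximum of an indefinite quadratic function on a ball, and that sampling nodes amounts to sampling a principal submatrix. Levi and Yoshida [10] approximated such maxima to accuracy $\epsilon$, with a sample bound containing the term $(1/\epsilon)^{O(1/\epsilon^2)}$. For eigenvalues, where there is no linear term, much better bounds are known [11,12]. The best is $O(\epsilon^{-2}\ln(1/\epsilon))$ rows under row-norm sampling [13].

We need that accuracy with a linear term. We also need it for a random matrix whose largest entries exceed the typical ones by a factor $\sqrt{\ln L}$, a factor that an entrywise bound would lose. Lemmas 3 and 4 resolve these two difficulties. The use of repeated subsampling is borrowed from [12], and successive halving also appears in [14].

## 3. The oscillation of the generalization performance of ELM

We first prove the bound and then discuss what it implies.

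### 3.1. A two-sided oscillation bound

#### 3.1.1. Notations

For $N\in\{1,2,\dots,\infty\}$, the uniform gap is

$$\Gamma_N=\sup_{f\in F_N}\big(R(f)-\hat R(f)\big).$$

All these gaps use the same training set, and $\Gamma_\infty$ does not depend on the sampled nodes.

Let $\phi_N(x)=N^{-1/2}(G(x,\Theta_j))_{j\le N}$ and $\phi_\infty(x)=G(x,\cdot)\in L^2(\mu_\Theta)$. Then $\|\phi_N(x)\|\le1$, and $F_N$ consists of the functions $f_v=C\langle v,\phi_N\rangle$ with $\|v\|\le1$.

For a function $h$ of the data, let $\Delta h=\mathbb E h(X,Y)-l^{-1}\sum_ih(X_i,Y_i)$, with the nodes held fixed. Put $A_N=C^2\Delta(\phi_N\phi_N^T)$ and $b_N=-C\Delta(y\phi_N)$. Expanding the square gives

$$R(f_v)-\hat R(f_v)=\Delta(y^2)+v^TA_Nv+2b_N^Tv.\tag{2}$$

For a symmetric matrix $A$ and a vector $b$, write

$$q(v)=v^TAv+2b^Tv,\qquad V(A,b)=\max_{\|v\|\le1}q(v).$$

Thus $\Gamma_N=\Delta(y^2)+V(A_N,b_N)$. The positive part of $A$ is $A_+$, the semidefinite order is $\preceq$, and the Hilbert–Schmidt norm is $\|\cdot\|_F$. Random signs are independent and uniform on $\{-1,1\}$.

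#### 3.1.2. Lemmas

The following condition allows the columns of a matrix to be long, provided that they are long only in a few common directions.

**Definition 1.** Let $A$ be a symmetric $N\times N$ matrix with columns $a_j$, let $b\in\mathbf R^N$, and let $\sigma>0$. The pair $(A,b)$ is *$\sigma$-regular* if there are $\alpha\ge0$ and $S\succeq0$ with $\alpha\ln(eN)+\operatorname{tr}S\le\sigma^2$ such that, for every $j$,

$$a_ja_j^T\preceq\alpha I+S,\qquad\|a_j\|+|b_j|\le\sigma .$$

**Lemma 1** (Pinelis [15, Theorem 3.5]; Tropp [16, Theorem 4.1]). *Let $\rho>0$.*

*(a) Let $\xi_i$ be independent centered vectors in a separable Hilbert space with $\|\xi_i\|\le c_i$. With probability at least $1-2e^{-\rho}$,*
$$\Big\|\sum\xi_i\Big\|\le\Big(2\rho\sum c_i^2\Big)^{1/2}.$$

*(b) Let $M_i$ be fixed symmetric $N\times N$ matrices and $\varepsilon_i$ random signs. With probability at least $1-e^{-\rho}$,*
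$$\lambda_{\max}\Big(\sum\varepsilon_iM_i\Big)\le\Big(2(\rho+\ln N)\Big\|\sum M_i^2\Big\|\Big)^{1/2}.$$

The next lemma is a barrier form of the classical optimality conditions for the trust-region problem [17].

**Lemma 2.** *For every $(A,b)$ and $\tau>0$ there are a vector $u$ with $\|u\|<1$ and a number $t>0$ such that*

$$Au+b=tu,\qquad t(1-\|u\|^2)=\tau,\qquad A\preceq tI .$$

*Moreover, $q(u)\le V(A,b)\le q(u)+\tau$, and for all $v$,*

$$q(v)=q(u)+t(\|v\|^2-\|u\|^2)-(v-u)^T(tI-A)(v-u).\tag{3}$$

**Proof.** Let $u$ maximize $q(v)+\tau\ln(1-\|v\|^2)$ on the open unit ball, and put $t=\tau/(1-\|u\|^2)$. The gradient vanishes at $u$, so $Au+b=tu$. Identity (3) follows by expansion.

Suppose $u\ne0$ and $d^Tu\neq0$. The reflection $v=u-2(d^Tu)d/\|d\|^2$ has the same norm as $u$, so $q(v)\le q(u)$. By (3), $d^T(tI-A)d\ge0$. Such $d$ are dense, and hence $A\preceq tI$. If $u=0$, the second-order condition gives $A\preceq\tau I=tI$.

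Finally, (3) gives $q(v)\le q(u)+\tau$ whenever $\|v\|\le1$. □

The main step is that discarding half of the coordinates hardly changes $V$.

**Lemma 3.** *Let $(A,b)$ be $\sigma$-regular with $N=2L$. For random signs $\varepsilon_1,\dots,\varepsilon_L$, put*

$$\mathcal E=\operatorname{diag}(\varepsilon_1,\dots,\varepsilon_L,-\varepsilon_1,\dots,-\varepsilon_L),\qquad J=\{j:\mathcal E_{jj}=1\}.$$

*For every $\rho\ge1$,*

$$P\Big\{\big|V(2A_{JJ},\sqrt2\,b_J)-V(A,b)\big|\le50\sigma\sqrt\rho\Big\}\ge1-7e^{-\rho}.$$

**Proof.** Put $\tau=2\sigma\sqrt\rho$ and take $u,t$ from Lemma 2. They do not depend on the signs. By rescaling,

$$V':=V(2A_{JJ},\sqrt2\,b_J)=\max\{q(v):\ \operatorname{supp}v\subset J,\ \|v\|^2\le2\}.$$

*Step 1: three estimates.* We show that, with probability at least $1-7e^{-\rho}$,

$$t|u^T\mathcal Eu|\le\tau,\qquad\|A\mathcal Eu\|\le\tau,\qquad A_+\mathcal EA_+\preceq3t\tau I.\tag{4}$$

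We have $t|u_j|=|a_j^Tu+b_j|\le\sigma$, an analogue of the eigenvector incoherence bound of [11]. Hence

$$\sum_{j\le L}t^2(u_j^2-u_{j+L}^2)^2\le\sum_{j\le N}t^2u_j^4\le\sigma^2,\qquad\sum_{j\le L}\|u_ja_j-u_{j+L}a_{j+L}\|^2\le2\sigma^2 .$$

By Lemma 1(a), each of the first two estimates fails with probability at most $2e^{-\rho}$.

For the third, let $P_+$ be the projection onto the range of $A_+$. Put $y_j=P_+a_j$ and $S'=P_+SP_+$. The $y_j$ are the columns of $A_+$, and

$$A_+\mathcal EA_+=\sum_j\mathcal E_{jj}y_jy_j^T,\qquad\sum_jy_jy_j^T\preceq t^2I,\qquad y_jy_j^T\preceq\alpha I+S'.$$

Let $\Pi$ be the spectral projection of $S'$ for the eigenvalues greater than $\alpha$. Then $\alpha\operatorname{rank}\Pi\le\operatorname{tr}S'\le\operatorname{tr}S$. Split $y_j=p_j+r_j$ with $r_j=\Pi y_j$. Compressing the last two matrix inequalities by $I-\Pi$ and by $\Pi$ gives

$$\|p_j\|^2\le2\alpha,\qquad r_jr_j^T\preceq2S',\qquad\sum_jp_jp_j^T\preceq t^2I,\qquad\sum_jr_jr_j^T\preceq t^2\Pi .$$

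It follows that

$$\sum_{j\le L}(p_jp_j^T-p_{j+L}p_{j+L}^T)^2\preceq2\sum_{j\le N}\|p_j\|^2p_jp_j^T\preceq4\alpha t^2I.\tag{5}$$

It also follows that

$$\sum_j\|r_j\|^4\le2\sum_jr_j^TS'r_j\le2t^2\operatorname{tr}S,\qquad\sum_j\|p_j\|^2\|r_j\|^2\le2\alpha t^2\operatorname{rank}\Pi\le2t^2\operatorname{tr}S .$$

The matrices $M_j=y_jy_j^T-p_jp_j^T$ satisfy $\|M_j\|_F^2=\|r_j\|^4+2\|p_j\|^2\|r_j\|^2$. Therefore

$$\sum_{j\le L}\|M_j-M_{j+L}\|_F^2\le12t^2\operatorname{tr}S.\tag{6}$$

Apply Lemma 1(b) with (5), and Lemma 1(a) in the norm $\|\cdot\|_F$ with (6). Outside an event of probability at most $3e^{-\rho}$,

$$\lambda_{\max}(A_+\mathcal EA_+)\le t\sqrt{8\rho\alpha\ln(eN)}+t\sqrt{24\rho\operatorname{tr}S}\le t\sigma\sqrt{32\rho}\le3t\tau .$$

This proves (4), which we assume from now on.

*Step 2: lower bound.* The vector $v=(I+\mathcal E)u$ is supported on $J$, and

$$\|v\|^2=2\|u\|^2+2u^T\mathcal Eu\le2\|u\|^2+2\tau/t=2 .$$

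Consequently,

$$V'\ge q(v)=q(u)+2t\,u^T\mathcal Eu+(\mathcal Eu)^TA\mathcal Eu\ge q(u)-3\tau\ge V(A,b)-4\tau .$$

*Step 3: upper bound.* Let $v$ be supported on $J$ with $\|v\|^2\le2$. Every vector $h$ satisfies

$$\tfrac12\|v\|^2\le\|v-h\|^2+h^T\mathcal Eh .$$

Indeed, a coordinate outside $J$ contributes zero to both sides, and $v_j^2/2\le(v_j-h_j)^2+h_j^2$ for $j\in J$. Hence $\|v\|^2\le1+\|v-h\|^2+h^T\mathcal Eh$.

Choose $d=v-u$ and $h=u+A_+d/t$, and substitute into (3):

$$q(v)\le q(u)+\tau+d^T\big[t(I-A_+/t)^2-(tI-A)\big]d+t\,h^T\mathcal Eh .$$

Since $0\preceq A_+\preceq tI$, we have $t(I-A_+/t)^2\preceq tI-A_+\preceq tI-A$. The term in brackets is therefore negative semidefinite. Using (4) and $\|A_+\mathcal Eu\|\le\|A\mathcal Eu\|$,

$$t\,h^T\mathcal Eh=t\,u^T\mathcal Eu+2d^TA_+\mathcal Eu+t^{-1}d^TA_+\mathcal EA_+d\le\tau(1+2\|d\|+3\|d\|^2).$$

As $\|d\|\le1+\sqrt2$, the right side is at most $24\tau$. Thus $V'\le V(A,b)+25\tau$. □

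To verify regularity for ELM, we use the method of mixtures for self-normalized sums [18,19].

**Lemma 4.** *Fix $N$ nodes and let $k\ge\ln(eN)$. With probability at least $1-3Ne^{-k}$ over the data, $(A_N,b_N)$ is $\sigma$-regular with $\sigma=QC\sqrt{24k/(lN)}$.*

**Proof.** Let $U$ be a bounded random variable and $U'$ an independent copy. Symmetry and $\cosh x\le e^{x^2/2}$ give $\mathbb E\exp(U'-U-(U'-U)^2/2)\le1$. Using $(U'-U)^2/2\le U^2+U'^2$ and then Jensen's inequality in $U'$, we get

$$\mathbb E\exp(\mathbb EU-U-U^2-\mathbb EU^2)\le1.\tag{7}$$

Write $\phi=\phi_N$, fix $j$, and put

$$m=\Delta\big(G(\cdot,\Theta_j)\phi\big),\qquad\Sigma=\mathbb E\phi(X)\phi(X)^T+\frac1l\sum_i\phi(X_i)\phi(X_i)^T .$$

Then $\operatorname{tr}\Sigma\le2$. For $\lambda\in\mathbf R^N$, apply (7) to each of the independent variables $G(X_i,\Theta_j)\lambda^T\phi(X_i)$ and multiply. Since $|G|\le1$,

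$$\mathbb E\exp(l\lambda^Tm-l\lambda^T\Sigma\lambda)\le1 .$$

Integrating over $\lambda\sim\mathcal N(0,\frac k{2l}I)$ yields

$$\mathbb E\Big[\det(I+k\Sigma)^{-1/2}\exp\Big(\frac l4m^T(\Sigma+I/k)^{-1}m\Big)\Big]\le1 .$$

Now $\det(I+k\Sigma)\le e^{2k}$. By Markov's inequality, $m^T(\Sigma+I/k)^{-1}m\le8k/l$ with probability at least $1-e^{-k}$. On that event, Cauchy–Schwarz gives $mm^T\preceq(8/l)(I+k\Sigma)$.

The $j$th column of $A_N$ is $a_j=C^2N^{-1/2}m$. So $a_ja_j^T\preceq\alpha I+S$ with $\alpha=8C^4/(lN)$ and $S=\alpha k\Sigma$, neither of which depends on $j$. Moreover,

$$\|a_j\|^2\le\alpha\ln(eN)+\operatorname{tr}S\le24kC^4/(lN).$$

By Lemma 1(a), the $j$th entry of $b_N$ has absolute value at most $CD\sqrt{8k/(lN)}$ with probability at least $1-2e^{-k}$. A union bound over $j$ finishes the proof. □

**Lemma 5.** *Fix the data, $L$, and real numbers $s,r$. Along $N=2^iL$, $i\to\infty$, the supremum of $sR+r\hat R$ over $F_N$ converges almost surely to its supremum over $F_\infty$.*

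**Proof.** Let $H$ be the $L^2$ space of the sum of the law of $X$ and its empirical law, and let $B$ be its closed unit ball. Put $g_j=G(\cdot,\Theta_j)$, $K_N=N^{-1}\sum_{j\le N}g_j\otimes g_j$ and $K_\infty=\mathbb E\,g_1\otimes g_1$. Since $\|g_j\|_H^2\le2$, we have $\mathbb E\|K_N-K_\infty\|_F^2\le4/N$. This is summable along the sequence, so $K_N\to K_\infty$ almost surely.

The map $T_Nv=\langle v,\phi_N\rangle$ satisfies $T_NT_N^*=K_N$, also for $N=\infty$. By polar decomposition, $F_N=CK_N^{1/2}B$ as subsets of $H$. The square root is norm-continuous on positive operators, so $F_N\to F_\infty$ in Hausdorff distance. Both risks are Lipschitz on bounded subsets of $H$, and the claim follows. □

#### 3.1.3. Theorems

We first compare $L$ nodes with $2L$ nodes. Throughout, $\delta,\delta^\star\in(0,1)$.

**Theorem 1.** *For all $l,L\ge1$,*

$$P\Bigg\{|\Gamma_L-\Gamma_{2L}|\le175\,QC\sqrt{\frac{\ln(6L/\delta)\ln(7/\delta^\star)}{lL}}\Bigg\}\ge1-\delta-\delta^\star .$$

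**Proof.** Draw random signs independently of the data and the nodes, and exchange $\Theta_j$ with $\Theta_{j+L}$ whenever $\varepsilon_j=-1$. This preserves the joint law of the data and the nodes, and it leaves $\Gamma_{2L}$ unchanged. The first $L$ nodes become those indexed by the set $J$ of Lemma 3. Hence $\Gamma_L-\Gamma_{2L}$ has the same law as

$$V(2A_{JJ},\sqrt2\,b_J)-V(A,b),\qquad(A,b)=(A_{2L},b_{2L}).$$

By Lemma 4 with $k=\ln(6L/\delta)$, this pair is $\sigma$-regular with $\sigma=QC\sqrt{12k/(lL)}$, with probability at least $1-\delta$. Condition on the data and the nodes, and apply Lemma 3 with $\rho=\ln(7/\delta^\star)$. The result follows because $50\sqrt{12}<175$. □

The errors of successive doublings are summable, which gives the main result.

**Theorem 2.** *For all $l,L\ge1$, put*

$$\omega=1400\,QC\sqrt{\frac{\ln(12L/\delta)\,\ln(14/\delta^\star)}{lL}} .$$

*Then*

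$$P\{|\Gamma_L-\Gamma_\infty|\le\omega\}\ge1-\delta-\delta^\star.\tag{8}$$

*On this event, every $f\in F_L$ satisfies*

$$R(f)\le\hat R(f)+\Gamma_\infty+\omega,\tag{9}$$

*and some $f\in F_L$ satisfies $R(f)\ge\hat R(f)+\Gamma_\infty-\omega$.*

**Proof.** For each $i\ge0$, apply Theorem 1 with $2^iL$ nodes and confidence parameters $2^{-i-1}\delta$ and $2^{-i-1}\delta^\star$. All the conclusions hold together with probability at least $1-\delta-\delta^\star$. The two logarithms at stage $i$ are

$$\ln(12L/\delta)+i\ln4\le(1+0.6i)\ln(12L/\delta),$$
$$\ln(14/\delta^\star)+i\ln2\le(1+0.4i)\ln(14/\delta^\star).$$

Since $\sqrt{(1+0.6i)(1+0.4i)}\le1+i/2$, Lemma 5 and the triangle inequality give

$$|\Gamma_L-\Gamma_\infty|\le\frac\omega8\sum_{i\ge0}2^{-i/2}(1+i/2)\le\omega .$$

The last two assertions follow because the supremum defining $\Gamma_L$ is attained. □

### 3.2. Why the number of hidden nodes matters so little

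By (8), the uniform gap is a quantity independent of the hidden layer, plus a remainder smaller than the usual scale $l^{-1/2}$ by a factor of order $\sqrt{\ln L/L}$. A slightly weaker bound holds for all widths at once, and so covers a width chosen from the data.

**Corollary 1.** *With probability at least $1-\delta$, every $L\ge1$ satisfies*

$$|\Gamma_L-\Gamma_\infty|\le4200\,QC\,\frac{\ln(4L/\delta)}{\sqrt{lL}} .$$

**Proof.** Apply Theorem 2 with both confidence parameters equal to $\delta/(4L^2)$, and take a union bound. Each logarithm is at most $3\ln(4L/\delta)$. □

The argument also covers other combinations of the two risks. Let $\Gamma_N^{s,r}$ be the supremum of $s(R-\hat R)+r\hat R$ over $F_N$.

**Corollary 2.** *For fixed real $s,r$, with probability at least $1-\delta-\delta^\star$,*

$$|\Gamma_L^{s,r}-\Gamma_\infty^{s,r}|\le|s|\,\omega+300\,|r|\,QC\sqrt{\frac{\ln(14/\delta^\star)}L}.$$

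*If $s=0$, the probability is at least $1-\delta^\star$.*

**Proof.** Up to a constant, $\hat R(f_v)$ is the quadratic function of the pair

$$\Big(C^2\hat T,\ -\frac Cl\sum_iY_i\phi_N(X_i)\Big),\qquad\hat T=\frac1l\sum_i\phi_N(X_i)\phi_N(X_i)^T .$$

By Cauchy–Schwarz, this pair is always $(QC/\sqrt N)$-regular, with $\alpha=0$ and $S=C^4\hat T/N$.

Multiplying a pair by $s\neq0$ multiplies its regularity parameter by $|s|$. The sum of a $\sigma$-regular pair and a $\sigma'$-regular pair is $(\sigma+\sigma')$-regular, because

$$(a+a')(a+a')^T\preceq(\sigma+\sigma')\big(aa^T/\sigma+a'a'^T/\sigma'\big).$$

The proof of Theorem 1 therefore bounds $|\Gamma_L^{s,r}-\Gamma_{2L}^{s,r}|$ by $|s|$ times the bound stated there, plus $36|r|QC\sqrt{\ln(7/\delta^\star)/L}$. Sum over the doublings as in Theorem 2. When $s=0$, Lemma 4 is not needed. □

In particular, we can compare the trained networks at the same radius $C$, with no assumption on the target.

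**Corollary 3.** *Let $\hat f_N$ minimize $\hat R$ over $F_N$. With probability at least $1-\delta-\delta^\star$,*

$$|R(\hat f_L)-R(\hat f_\infty)|\le300\,QC\sqrt{\frac{\ln(14/\delta^\star)}L}+12\,QC\sqrt{\frac{\ln(8/\delta)}l}.$$

**Proof.** Corollary 2 with $(s,r)=(0,-1)$ bounds $|\hat R(\hat f_L)-\hat R(\hat f_\infty)|$ by the first term. Put $\zeta=\sqrt{2\ln(8/\delta)/l}$. By Lemma 1(a), with probability at least $1-\delta$, both $N=L$ and $N=\infty$ satisfy $\|A_N\|_F\le2C^2\zeta$ and $\|b_N\|\le2CD\zeta$. By (2), the gaps of $\hat f_L$ and $\hat f_\infty$ then both lie within $4QC\zeta$ of $\Delta(y^2)$. Finally, $8\sqrt2<12$. □

### 3.3. Comparison with the results obtained before

By definition, $\Gamma_L$ is the smallest number that can be added to $\hat R$ to bound $R$ on all of $F_L$. On the event in (8), therefore, no valid bound of the form (1) can improve on (9) by more than $2\omega$.

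The value $\Gamma_\infty$ depends on the unknown distribution, but any estimate for the kernel ball may be substituted for it. The Rademacher argument of [3], applied to $\kappa$, gives (1) with $L=\infty$. Relative to that expression, the cost of finite width in (1) is of order

$$\frac{QC}{\sqrt l}\min\Big\{\frac{e_L}{\sqrt{\hat\kappa}},\sqrt{e_L}\Big\},\qquad e_L=\sqrt{\frac2L\ln\frac l{\delta^\star}} .$$

This decays as $L^{-1/2}$ for $\hat\kappa$ of constant order, but only as $L^{-1/4}$ uniformly in $\hat\kappa$. The remainder $\omega$ does not depend on $\hat\kappa$, and it may be added to every sharper kernel estimate as well.

For their spherical model, the authors of [9] inferred numerically that the finite-width correction is inversely proportional to $L/n$. The next section shows that decay of order $1/L$ cannot hold for general distributions.

## 4. Examples

Fix $C,D>0$. Let $\Omega(l,L)$ be the supremum of $\mathbb E|\Gamma_L-\Gamma_\infty|$ over all input dimensions, activation functions and distributions allowed in Section 2. We now bound it from below.

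### 4.1. Setting of the examples

All examples use additive nodes $\cos(w^Tx+w_0)$, with $\mu_\Theta$ uniform on $N$ parameter values. Let $g_1,\dots,g_N$ be the corresponding functions, and let $p_a$ be the fraction of the $L$ nodes taking the $a$th value. By Cauchy–Schwarz,

$$F_L=\Big\{\sum_a\nu_ag_a:\ \sum_a\nu_a^2/p_a\le C^2\Big\},\tag{10}$$

where $\nu_a=0$ and the term is omitted if $p_a=0$. The class $F_\infty$ has the same form with $p_a=1/N$.

Let $\gamma_l$ be the expected absolute value of an average of $l$ random signs. That average has second moment $1/l$ and fourth moment at most $3/l^2$, so Hölder's inequality gives $\gamma_l\ge(3l)^{-1/2}$.

The logarithm comes from a parameter value that is drawn unusually often. An occupancy argument also underlies the logarithmic lower bound of [13], in a different model.

**Lemma 6.** *There is an absolute $N_0$ with the following property. If $L\ge N\ge N_0$ and $\eta=\sqrt{N\ln N/L}$, then the event*

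$$\mathcal B=\{(1+\eta)/N\le\max_ap_a\le1/2\}$$

*has probability at least $1/2$.*

**Proof.** Slud's inequality [20] states that, for $p\le1/4$ and an integer $k\in[Lp,L]$,

$$P\{\mathrm{Bin}(L,p)\ge k\}\ge1-\Phi\Big(\frac{k-Lp}{\sqrt{Lp(1-p)}}\Big),$$

where $\Phi$ is the standard normal distribution function. Take $p=1/N$ and $k=\lceil(1+\eta)L/N\rceil$, which is at most $L$ for large $N$. The argument of $\Phi$ is at most $(1+\sqrt{\ln N})/\sqrt{1-1/N}$. Hence $P\{Lp_a\ge k\}\ge N^{-2/3}$ for large $N$, uniformly in $L\geq N$.

Multinomial counts satisfy $P\{Lp_a<k\text{ for all }a\}\le\prod_aP\{Lp_a<k\}$ [21], and this product is at most $\exp(-N^{1/3})$. Also,

$$P\{\max_ap_a>1/2\}\le4\,\mathbb E\sum_ap_a^2\le8/N.$$

Both failure probabilities tend to zero. □

### 4.2. Lower bounds and analysis

**Theorem 3.** *There are absolute constants $c_1,c_2>0$ such that, for all $l,L\ge1$,*

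$$c_1\frac{CD+C^2\sqrt{\ln(e\min\{l,L\})}}{\sqrt{lL}}\le\Omega(l,L)\le c_2\,QC\sqrt{\frac{\ln(eL)}{lL}} .$$

*In particular, if $C\ge D$ and $L\le l^m$ for a fixed $m\geq1$, then $\Omega(l,L)$ has exact order $QC\sqrt{\ln(eL)/(lL)}$, with constants depending only on $m$.*

**Proof.** The upper bound follows by taking $\delta=\delta^\star$ in (8) and integrating the tail. For the lower bound we use three examples.

*Example 1: arbitrary $l$ and $L$.* Let $X$ be uniform on $\{0,1\}$ and $Y=D$. Take $w_0=\pi/2$ and $w\in\{-\pi/2,0\}$, so that $g_1(x)=x$ and $g_2(x)=0$ on $\{0,1\}$. Put $\xi=1/2-l^{-1}\sum_iX_i$.

The function $\nu g_1$ has gap $(\nu^2-2D\nu)\xi$. When $\xi>0$, (10) gives $\Gamma_L=\xi(C^2p_1+2CD\sqrt{p_1})$, and $\Gamma_\infty$ is the same expression at $p_1=1/2$. The expression in parentheses has derivative at least $QC$ in $p_1\in(0,1]$. Therefore

$$\mathbb E|\Gamma_L-\Gamma_\infty|\ge QC\;\mathbb E\xi_+\;\mathbb E|p_1-\tfrac12|=\frac{QC\gamma_l\gamma_L}8\ge\frac{QC}{24\sqrt{lL}} .$$

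It remains to obtain the logarithmic term when $\min\{l,L\}$ exceeds an absolute constant. In the next two examples $Y=0$. Then $\Gamma_L\ge0$, and by scaling we may take $C=1$.

*Example 2: $L\le64\,l\ln(4l)$.* Let $X$ be uniform on $\{0,1\}^N$ and $g_a(x)=\cos(\pi x_a)$, with $N\in[N_0,L]$ to be chosen. The $g_a(X)$ are random signs. Let $\hat\Sigma_{aa'}=l^{-1}\sum_ig_a(X_i)g_{a'}(X_i)$. The gap of $\sum\nu_ag_a$ is $\nu^T(I-\hat\Sigma)\nu$.

Put $\psi(p)=\min\{p,\sqrt{p/l}\}$. We always have $I-\hat\Sigma\preceq I$. For $N\le l$, we also have $\mathbb E\|I-\hat\Sigma\|\le K\sqrt{N/l}$ with an absolute $K\ge1$ [22, Theorem 4.7.1]. Together these give

$$\mathbb E\Gamma_\infty\le K\psi(1/N).\tag{11}$$

Fix nodes in $\mathcal B$, and relabel so that $p_1$ is the largest fraction. The variables $g_1(X_i)g_a(X_i)$, for $i\le l$ and $a\ge2$, are independent random signs. Let $s_a=\operatorname{sgn}\hat\Sigma_{1a}$. By symmetry in $i$ and independence in $a$,

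$$\mathbb E[s_a\hat\Sigma_{1a}]=\gamma_l,\qquad\mathbb E[s_as_{a'}\hat\Sigma_{aa'}]=\gamma_l^2\qquad(a,a'\ge2,\ a\ne a').$$

For $\chi\in[0,1]$, the coefficients $\nu_1=\sqrt{p_1/2}$ and $\nu_a=-\chi p_as_a/\sqrt2$, $a\ge2$, satisfy (10). Since $I-\hat\Sigma$ has zero diagonal, their expected gap is at least

$$\chi\gamma_l\sqrt{p_1}(1-p_1)-\tfrac12\chi^2\gamma_l^2\ \ge\ \tfrac12\chi\gamma_l(\sqrt{p_1}-\chi\gamma_l).$$

Choose $\chi\gamma_l=\frac12\min\{\sqrt{p_1},l^{-1/2}\}$, which is possible because $\gamma_l\ge(3l)^{-1/2}$. The expected gap is then at least $\psi(p_1)/8$. Since $\psi(rp)\ge\sqrt r\,\psi(p)$ for $r\ge1$, Lemma 6 gives

$$\mathbb E\Gamma_L\ge\frac{\sqrt\eta}{16}\psi(1/N).\tag{12}$$

Now take $N=\lceil ML/\ln L\rceil$ with $M=2(16(K+1))^4$. For large $L$, we have $N_0\le N\le L$ and $\ln N\ge\frac12\ln L$, so $\eta^2\ge M/2$. By (11) and (12), $\mathbb E(\Gamma_L-\Gamma_\infty)\ge\psi(1/N)$.

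If $L\le l$, then $N\le l$. Otherwise $\ln L\ge\frac12\ln(4l)$, so $N\le2ML/\ln L\le256Ml$. In both cases, for absolute $c,c'>0$,

$$\mathbb E(\Gamma_L-\Gamma_\infty)\ge\frac c{\sqrt{Nl}}\ge c'\sqrt{\frac{\ln L}{lL}} .$$

*Example 3: $L>64\,l\ln(4l)$.* Choose $N=2^n\in[2l,4l)$. Then $L\ge16N\ln N$ and $\eta\le1/4$. Let $X$ be uniform on $\{0,1\}^n$, and let $g_a(x)=\cos(\pi a^Tx)$ for $a\in\{0,1\}^n$. These Walsh functions form an orthonormal basis, so $\Gamma_\infty\le1/N$.

Put $\xi_a=Np_a-1$. Then $\sum_a\xi_a=0$ and $\mathbb E\xi_a^2\le N/L$. Let $\mathcal G$ be the event that every $\xi_a\ge-1/2$. The Chernoff bound gives

$$P(\mathcal G^c)\le Ne^{-L/(8N)}\le e^{-L/(16N)}\le16N/L .$$

Fix nodes in $\mathcal G$, and let $a^*$ maximize $p_a$. Let $U$ be the set of points of the cube absent from the training set, so that $|U|\ge N/2$. Expand

$$f=\sqrt{N/|U|}\;g_{a^*}\mathbf 1_U=\sum_a\nu_ag_a .$$

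Then $\hat R(f)=0$, $R(f)=\sum\nu_a^2=1$ and $\nu_{a^*}^2=|U|/N\ge1/2$. Rescale $f$ to satisfy (10), and use $1/x\ge2-x$ for $x>0$:

$$N\Gamma_L\ge\Big(\sum_a\frac{\nu_a^2}{1+\xi_a}\Big)^{-1}\ge1+\sum_a\nu_a^2\frac{\xi_a}{1+\xi_a}.\tag{13}$$

The law of $U$ is invariant under all permutations of the cube. For $a\neq a^*$, the function $g_ag_{a^*}$ takes each sign on half of the cube. Hence the averages of $\nu_a^2$ over the data have a common value $r/N$ for $a\ne a^*$, and the average of $\nu_{a^*}^2$ is $1-r+r/N$. As $\nu_{a^*}^2\ge1/2$ and $N\ge4$, we have $0\le r\le2/3$.

On $\mathcal G$ we have $\xi_a/(1+\xi_a)\ge\xi_a-2\xi_a^2$. The quantity $\xi_{a^*}/(1+\xi_{a^*})$ is nonnegative, and on $\mathcal B$ it is at least $4\eta/5$. Averaging (13) over the data therefore gives, on $\mathcal G$,

$$N\,\mathbb E[\Gamma_L\mid\text{nodes}]\ge1+\frac\eta4\mathbf 1_{\mathcal B}-\frac2N\sum_a\xi_a^2 .$$

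Now average over the nodes, using Lemma 6 and $\Gamma_L\ge0$ outside $\mathcal G$:

$$N\,\mathbb E\Gamma_L\ge1+\frac\eta8-\frac{19N}L .$$

Since $N/L=\eta^2/\ln N\le\eta/(4\ln N)$, the right side is at least $1+\eta/16$ for large $l$. Hence

$$\mathbb E(\Gamma_L-\Gamma_\infty)\ge\frac\eta{16N}\ge\frac1{32}\sqrt{\frac{\ln l}{lL}} .$$

Taking the better of Example 1 and the applicable one of Examples 2 and 3 proves the lower bound. □

In Examples 2 and 3 the difference has a definite sign in expectation: a finite hidden layer can overfit more than the infinite one, because frequently drawn nodes are cheaper in the norm (10).

## 5. Conclusions

With bounded activations and labels, the uniform generalization gap of ELM equals that of the infinite network up to $O(QC\sqrt{\ln(eL)/(lL)})$. This turns the one-sided estimate of [3] into a two-sided statement about the true gap. For $C\ge D$ and polynomially many nodes, the remainder is optimal up to a constant.

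The numerical constants have not been optimized, so (1) may be smaller at moderate widths. When $L$ is superpolynomial in $l$, or $C$ is much smaller than $D$, the two sides of Theorem 3 can differ by a factor of order at most $\sqrt{\ln(eL)}$. The exact logarithmic factor in those ranges remains open.
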